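\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TPP}{\mathrm{TPP}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Counting Approach to Bandit Multiple Testing\\ with False Discovery Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jamieson and Jain that upper confidence bound sampling with Benjamini--Hochberg selection controls the false discovery rate at all times and finds most actual positives among $n$ arms in roughly $n\Delta^{-2}$ samples, where $\Delta$ is the smallest effect size. False discovery control follows from the mean and variance of a count, with no order statistics and no appeal to Simes' inequality. The sample complexity follows from a deterministic counting lemma and one use of Markov's inequality. The algorithm is unchanged, both branches of the original bound are recovered, and the failure probability drops from $2\delta$ to $\delta$. The same tools give the three family-wise variants of the theorem.
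\end{abstract}

\section{Introduction}
Suppose a laboratory screens $n$ compounds and wants to report those that beat a baseline, while keeping the expected fraction of wrong reports small. If few compounds are active and all are measured equally often, the number of measurements per compound must grow like $\log n$. Jamieson and Jain \cite{JJ} proved that adaptivity removes this factor. Their algorithm repeatedly measures the most promising compound not yet reported, and updates the report by the Benjamini--Hochberg (BH) rule \cite{BH}.

Any proof of their theorem meets three obstacles. Adaptive sampling makes the test statistics dependent, so the classical BH guarantee does not apply. The BH threshold moves with the number of discoveries, so the cost of finding one compound depends on the others. And a union bound over compounds would bring back the factor $\log n$. In this paper we show that each obstacle can be cleared in a few elementary lines.

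\subsection{Problem Statement}
Each arm $i\in[n]=\{1,\dots,n\}$ carries an i.i.d.\ sequence of rewards with unknown mean $\mu_i$, and the sequences are independent. A pull of an arm reveals its next reward. We write $\widehat\mu_{i,s}$ for the average of the first $s$ rewards of arm $i$. A known baseline $\mu_0$ splits the arms into actual positives and nulls,
\[
\cH_1=\{i:\mu_i>\mu_0\},\qquad \cH_0=\{i:\mu_i\le\mu_0\}.
\]
In statements about power we assume $\cH_1\neq\emptyset$ and use the gaps
\[
\Delta_i=\mu_i-\mu_0\ \ (i\in\cH_1),\qquad \Delta=\min_{i\in\cH_1}\Delta_i,\qquad \Delta_i=\mu_0+\Delta-\mu_i\ \ (i\in\cH_0).
\]

\begin{definition}[False discovery and true positive proportions]
For $S\subseteq[n]$ let
\[
\FDP(S)=\frac{|S\cap\cH_0|}{|S|\vee1},\qquad \TPP(S)=\frac{|S\cap\cH_1|}{|\cH_1|}.
\]
Their expectations are the false discovery rate (FDR) and the true positive rate (TPR).
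\end{definition}

The family-wise error rate (FWER) is the probability that a null is ever reported. The family-wise probability of detection (FWPD) is the probability that all of $\cH_1$ is reported.

\subsection{Contributions and Informal Summary of Main Results}
Our contribution is a new proof of the FDR+TPR theorem \cite[Theorem 2]{JJ}, together with the FDR bound \cite[Theorem 1]{JJ} on which it rests. Table~\ref{tab} compares it with the shortest route we know in the literature. The proof occupies Appendices~\ref{app:prelim}--\ref{app:main} and uses no outside result beyond the inequalities of Markov and Cauchy--Schwarz.

\begin{table}[h]
\centering\small
\begin{tabular}{p{.21\textwidth}p{.39\textwidth}p{.30\textwidth}}
\toprule
Obstacle & Earlier route & This paper\\
\midrule
Dependence & Infima of anytime $p$-values \cite{JJ}, then the FDR-linking theorem \cite{Su} and Simes' inequality \cite{Simes}, as in \cite{XWR} & Mean and variance of a count (Theorem~\ref{thm:sc})\\[3pt]
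Moving threshold & Worst case over all orders of discovery \cite{JJ} & Fewer than $ne^{-y}$ arms overshoot by $y$ (Lemma~\ref{lem:count})\\[3pt]
No union bound & Chernoff bound for weighted sums of independent sub-exponential variables \cite{JJ} & Markov's inequality, once\\
\bottomrule
\end{tabular}
\caption{\small Ingredients of the proof of the FDR+TPR theorem.\label{tab}}
\end{table}

Appendix~\ref{app:other}, which the main proof does not need, derives the three remaining settings \cite[Theorems 3--5]{JJ}. In the FDR+FWPD setting it removes a term $\log\log\log(n/\delta)$ that Jamieson and Jain suspected was unnecessary.

\subsection{Related work}
Jamieson and Jain bound the FDR of self-consistent rejection sets, a notion of Blanchard and Roquain \cite{BR}, by a calculation with uniform order statistics. Dwork, Su and Zhang \cite{DSZ} also studied such sets under independent nulls. Su \cite{Su} obtained the bound $\alpha+\alpha\log(1/\alpha)$ by reduction to Simes' inequality, and Xu, Wang and Ramdas \cite{XWR} applied it to the bandit problem. That is the closest earlier simplification. Su's reduction is short, and his constant is better than ours by a factor of about two, but it leaves the probabilistic work to Simes' inequality. Our argument includes that work and needs only pairwise independence. Chi, Ramdas and Wang \cite{CRW} prove an approximate Simes inequality by a union bound over subsets, under a negative dependence condition on subsets of every size.

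Later sample complexity results concern other algorithms: an e-value variant with matching guarantees \cite{XWR}, a method for finding only some of the positives \cite{KSJ}, and posterior sampling with e-values \cite{LMRW}. For the sample complexity of the original algorithm we know no proof shorter than the original.

Several ideas below are borrowed. The variables $\rho_i$ come from \cite{lil,SJR} by way of \cite{JJ}. From \cite{JJ} we also take the set $\cI$ of well-behaved positives, the optimism argument for null arms, and the idea of restoring independence by looking at each arm's whole reward sequence. The averaging step in Theorem~\ref{thm:sc} is a continuous form of the standard geometric blocking of a monotone process, used for example by Etemadi \cite{Etemadi}. Our Markov step amounts to the known fact that $e$ times a geometric mean of $p$-values is a $p$-value; see Vovk and Wang \cite{VW}, who credit Mattner. The criterion $\E\sup_t\FDP$ appears in \cite{XR}.

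\section{Algorithm and Discussion}
As in \cite{JJ}, we are given an anytime confidence radius $\phi(s,x)$, non-increasing in $x\in(0,1)$, such that for every arm $i$
\begin{equation}\label{eq:phi}
\P\big(\exists s\ge1:\ |\widehat\mu_{i,s}-\mu_i|\ge\phi(s,x)\big)\le x,
\qquad
\phi(s,x)\le\sqrt{\frac{c_\phi(\ell(s)+\log(1/x))}{s}},
\end{equation}
where $\ell(s)=\log\log_2(2s)$ and $c_\phi$ is an absolute constant. Such radii exist for bounded and for sub-Gaussian rewards, and we use nothing else about the reward distributions.

Algorithm~\ref{alg} is the FDR+TPR mode of \cite[Algorithm 1]{JJ}. Here $T_i(t)$ is the number of pulls of arm $i$ before round $t$. Ties are broken arbitrarily, and a pull is skipped if there is no candidate.

\begin{algorithm}[h]
\textbf{Input:} $\mu_0$, $\phi$, and $\delta\in(0,e^{-1}]$. Put $\alpha=\delta/(6.4\log(36/\delta))$.\\
\textbf{Initialize:} take one sample from every arm and put $\cS_{n+1}=\emptyset$.\\
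\textbf{For} $t=n+1,n+2,\dots$\\
\hspace*{.25in}\textbf{Pull} $I_t\in\arg\max_{i\notin\cS_t}\ \widehat\mu_{i,T_i(t)}+\phi(T_i(t),\delta)$.\\
\hspace*{.25in}\textbf{Form} $B(k)=\{i:\widehat\mu_{i,s_i}-\phi(s_i,\alpha k/n)\ge\mu_0\}$ for $k\in[n]$, with the updated counts $s_i$.\\
\hspace*{.25in}\textbf{Select} $\cS_{t+1}=B(\widehat k)$, where $\widehat k=\max\{k:|B(k)|\ge k\}$. If there is no such $k$, keep $\cS_{t+1}=\cS_t$.
\caption{\small The algorithm of Jamieson and Jain.\label{alg}}
\end{algorithm}

The sets $B(k)$ increase with $k$. With the maximality of $\widehat k$, this gives the two facts about BH that we use:
\begin{equation}\label{eq:BH}
|B(\widehat k)|=\widehat k,\qquad\text{and}\qquad \emptyset\ne A\subseteq B(|A|)\ \Longrightarrow\ A\subseteq\cS_{t+1}.
\end{equation}
Arms in $\cS_t$ are not pulled, so a nonempty $\cS_t$ still lies in $B(|\cS_t|)$ after round $t$. Hence $\cS_t\subseteq\cS_{t+1}$.

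\subsection{False alarm control}
A BH set of size $r$ contains only nulls that are significant at level $\alpha r/n$. For a fixed $r$ there are at most $\alpha r$ of these on average. The difficulty is that $r$ is random. But the count increases with $r$, so an excess at $r$ remains visible on all of $[r,2r]$. One integral over fixed sizes therefore controls every $r$ at once.

\begin{theorem}\label{thm:sc}
Let $\alpha\in(0,1)$, $\cH_0\ne\emptyset$ and $a=\alpha|\cH_0|/n$. Let $(p_i)_{i\in\cH_0}$ be pairwise independent with $\P(p_i\le x)\le x$ for all $x\ge0$. Call $S\subseteq[n]$ self-consistent if $p_i\le\alpha|S|/n$ for all $i\in S\cap\cH_0$. Then
\[
\E\Big[\max_{S\text{ self-consistent}}\FDP(S)\Big]\le 2a\log(2/a)+4a\le2\alpha\log(15/\alpha).
\]
\end{theorem}

The bound proved in \cite[Appendix B]{JJ} assumes mutual independence and has $\log(8e^5\log(8/a))$ in place of $4$.

\subsection{Sampling and statistical power}
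Arm $i$ has a natural unit of $w_i\approx\Delta_i^{-2}$ samples, and a random budget $b_i$ after which its gap is resolved at level $\alpha$. While a well-behaved positive is undiscovered, optimism stops every null at its budget. A positive may overshoot its budget, because BH can demand a level as small as $\alpha/n$. However, a positive that overshoots by $y$ units is significant at level $\alpha e^{-y}$, and any $ne^{-y}$ such arms would be selected together and no longer pulled. So the overshoots add up to at most $\int_0^\infty ne^{-y}\,dy=n$ units. The order of the discoveries plays no role.

\section{Main Results}
The symbol $\lesssim$ hides a factor depending only on $c_\phi$. In such bounds $\Delta^{-2}$ and $\Delta_i^{-2}$ are rounded up to $e$ if they are smaller, so that the iterated logarithms make sense.

\begin{theorem}[FDR, TPR]\label{thm:main}
Algorithm~\ref{alg} satisfies $\E[\sup_t\FDP(\cS_t)]\le\delta$. There is an almost surely finite random time $T$ with $\E[\inf_{t\ge T}\TPP(\cS_t)]\ge1-\delta$ such that, with probability at least $1-\delta$,
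\begin{align*}
T\lesssim\min\Big\{&n\Delta^{-2}\log\big(\log(\Delta^{-2})/\delta\big),\\
&\sum_{i\in\cH_0}\Delta_i^{-2}\log\big(\log(\Delta_i^{-2})/\delta\big)+\sum_{i\in\cH_1}\Delta_i^{-2}\log\big(n\log(\Delta_i^{-2})/\delta\big)\Big\}.
\end{align*}
\end{theorem}

This is \cite[Theorem 2]{JJ}, with $1-\delta$ in place of $1-2\delta$ and with the supremum over time inside the expectation. As in their proof, $T$ is the time at which $\cS_t$ covers a random set of positives of expected size at least $(1-\delta)|\cH_1|$. Remark~\ref{rem:fixed} gives the consequences at deterministic times.

The other three modes of the algorithm are recalled in Appendix~\ref{app:other}. In the FWER modes the reported set is a second set $\cR_t$. We may take $\delta<1/5$, since otherwise the high-probability claims of \cite[Theorems 3--5]{JJ} are vacuous.

\begin{theorem}[Family-wise settings]\label{thm:other}
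In every mode $\E[\sup_t\FDP(\cS_t)]\le\delta$. Let $\delta<1/5$, $m=|\cH_1|$ and $\Lambda=\log(\Delta^{-2})/\delta$. In each mode there is a random time $T$ as follows.
\begin{enumerate}
\item[(i)] \textup{(FDR, FWPD)} With probability at least $1-4\delta$, $\cH_1\subseteq\cS_t$ for all $t\ge T$, and
\[T\lesssim(n-m)\Delta^{-2}\log(m\Lambda)+m\Delta^{-2}\log\Lambda.\]
\item[(ii)] \textup{(FWER, FWPD)} With probability at least $1-6\delta$, no $\cR_t$ contains a null, $\cR_t=\cH_1$ for all $t\ge T$, and
\[T\lesssim(n-m)\Delta^{-2}\log(m\Lambda)+m\Delta^{-2}\log(n\Lambda).\]
\item[(iii)] \textup{(FWER, TPR)} We have $\E[\inf_{t\ge T}\TPP(\cR_t)]\ge1-\delta$. With probability at least $1-4\delta$, no $\cR_t$ contains a null, and
\[T\lesssim(n-m)\Delta^{-2}\log\Lambda+m\Delta^{-2}\log(n\Lambda).\]
\end{enumerate}
\end{theorem}

In \cite[Theorems 4 and 5]{JJ} the $n$ in $\log(n\Lambda)$ is replaced by a more elaborate quantity. That quantity is at least a constant times $\max\{\delta n,1\}$, and $\Lambda\ge1/\delta$, so our bounds imply theirs up to constants.

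\appendix

\section{Analysis Preliminaries}\label{app:prelim}
All randomness enters the proof through one number per arm,
\[
\rho_i=\inf\big\{x\in(0,1):\ |\widehat\mu_{i,s}-\mu_i|\ge\phi(s,x)\text{ for some }s\big\},\qquad\inf\emptyset=1.
\]
The $\rho_i$ are independent, since each depends only on its own reward sequence. If $\rho_i<x'<1$, the interval at level $x'$ fails, which has probability at most $x'$. Letting $x'\downarrow x$ gives $\P(\rho_i\le x)\le x$. In particular $\rho_i>0$ almost surely.

Define the units and budgets
\[
w_i=\max\{1,\,8c_\phi\Delta_i^{-2}\},\qquad w=\max_i w_i,\qquad b_i=w_i\Big(\ell(w_i)+\log\frac1{\alpha\rho_i}\Big)>1.
\]

\begin{lemma}\label{lem:budget}
If $y\ge0$ and $s\ge b_i+w_iy$, then $|\widehat\mu_{i,s}-\mu_i|+\phi(s,\alpha e^{-y})<\Delta_i$.
\end{lemma}
\begin{proof}
Put $x=\alpha\rho_ie^{-y}$, so that the hypothesis reads $\ell(w_i)+\log(1/x)\le s/w_i$. Since $x<\rho_i$ and $x\le\alpha e^{-y}$, the quantity to be bounded is less than $2\phi(s,x)$. From
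\[
\log_2(2s)=\log_2(2w_i)+\log_2(s/w_i)\le(1+s/w_i)\log_2(2w_i)
\]
we get $\ell(s)\le\ell(w_i)+s/w_i$. Thus \eqref{eq:phi} gives $\phi(s,x)\le\sqrt{2c_\phi/w_i}\le\Delta_i/2$.
\end{proof}

\section{Anytime FDR from Two Moments}\label{app:fdr}
\begin{proof}[Proof of Theorem~\ref{thm:sc}]
For real $u\ge1$ let $V(u)=|\{i\in\cH_0:p_i\le\alpha u/n\}|$, which is non-decreasing in $u$. If $S$ is self-consistent and has size $r\ge1$, then
\[
\FDP(S)\le\frac{V(r)}r\le2\int_r^{2r}\frac{V(u)}{u^2}\,du\le2a\log2+2\int_1^\infty\frac{(V(u)-au)_+}{u^2}\,du.
\]
The right side does not depend on $S$. As a sum of pairwise independent indicators, $V(u)$ satisfies $\operatorname{Var}V(u)\le\E V(u)\le au$. Hence $\E(V(u)-au)_+$ is at most $\E V(u)\le au$, and also at most $\E|V(u)-\E V(u)|\le\sqrt{au}$. The last integral therefore has expectation at most
\[
\int_1^{1/a}\frac{au}{u^2}\,du+\int_{1/a}^\infty\frac{\sqrt{au}}{u^2}\,du=a\log(1/a)+2a.
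\]
This proves the first inequality. The second holds because $2e^2<15$, $a\le\alpha$, and $x\log(15/x)$ increases on $(0,1]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The next lemma is deterministic. All it uses about the sampling rule is that $I_t\notin\cS_t$.

\begin{lemma}\label{lem:count}
The number of rounds with $I_t\in\cH_1$ is at most
\[
\sum_{i\in\cH_1}b_i+M,\qquad\text{where } M=\min\Big\{nw,\ \sum_{i\in\cH_1}w_i\log n\Big\}.
\]
\end{lemma}
\begin{proof}
For $i\in\cH_1$ let $N_i=\sup\{T_i(t):I_t=i\}$, with $\sup\emptyset=0$. The counts $T_i(t)$ in rounds with $I_t=i$ are distinct positive integers, so there are at most $N_i$ such rounds. Define the overshoot $Y_i=(N_i-b_i)_+/w_i$ and the set $A_y=\{i\in\cH_1:Y_i>y\}$. We claim that
\begin{equation}\label{eq:tail}
|A_y|<ne^{-y}\qquad\text{for all }y\ge0.
\end{equation}
Suppose instead that $|A_y|\ge ne^{-y}$. For each $i\in A_y$ choose a round in which $i$ is pulled while already having more than $b_i+w_iy$ samples. Let $t$ be the latest chosen round. Then $I_t\in A_y$, and $T_i(t)>b_i+w_iy>1$ for all $i\in A_y$. In particular $t>n+1$, so $\cS_t$ came from a BH step with the counts $T_i(t)$. By Lemma~\ref{lem:budget}, every $i\in A_y$ satisfies
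\[
\widehat\mu_{i,T_i(t)}-\phi\big(T_i(t),\alpha|A_y|/n\big)\ge\widehat\mu_{i,T_i(t)}-\phi\big(T_i(t),\alpha e^{-y}\big)>\mu_i-\Delta_i=\mu_0.
\]
So $A_y\subseteq\cS_t$ by \eqref{eq:BH}, which contradicts $I_t\notin\cS_t$.

Taking $y=\log n$ in \eqref{eq:tail} gives $Y_i\le\log n$ for all $i\in\cH_1$. Integrating \eqref{eq:tail} gives $\sum_iY_i=\int_0^\infty|A_y|\,dy\le n$. Hence $\sum_iw_iY_i\le M$, and $N_i\le b_i+w_iY_i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{False discoveries.} We may assume $\cH_0\ne\emptyset$. A null $i\in B(k)$ has $\widehat\mu_{i,s}-\mu_i\ge\phi(s,\alpha k/n)$ for some $s$, so $\rho_i\le\alpha k/n$. Since $|B(\widehat k)|=\widehat k$, every $\cS_t$ is self-consistent for $p_i=\rho_i$. With $L=\log(36/\delta)$ we have $\log(15/\alpha)=L+\log(8L/3)\le2L$. Theorem~\ref{thm:sc} now gives
\begin{equation}\label{eq:fdr}
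\E\big[\sup_t\FDP(\cS_t)\big]\le4\alpha L=\tfrac58\delta.
\end{equation}

\textbf{Counting rounds.} Let $\cI=\{i\in\cH_1:\rho_i>\delta\}$, and let $T$ be the first $t\ge n+1$ with $\cI\subseteq\cS_t$. In a round $t<T$ some $j\in\cI$ is a candidate, and its upper confidence bound exceeds $\mu_j\ge\mu_0+\Delta$. A null $i$ with $s\ge b_i$ samples has
\[
\widehat\mu_{i,s}+\phi(s,\delta)\le\widehat\mu_{i,s}+\phi(s,\alpha)<\mu_i+\Delta_i=\mu_0+\Delta
\]
by Lemma~\ref{lem:budget}, so it is not pulled. Thus each null $i$ is pulled in at most $b_i$ rounds before $T$. With Lemma~\ref{lem:count},
\begin{equation}\label{eq:T}
T\le n+1+\sum_{i=1}^nb_i+M.
\end{equation}
So $T$ is almost surely finite. The sets $\cS_t$ are nested, and hence
\[
\E\big[\inf_{t\ge T}\TPP(\cS_t)\big]\ge\E|\cI|/|\cH_1|\ge1-\delta.
\]

\textbf{Summing the budgets.} We have $\E(\log(\delta/\rho_i))_+=\int_0^\infty\P(\rho_i<\delta e^{-y})\,dy\le\delta$. By Markov's inequality the event
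\[
\cE=\Big\{\sum_{i=1}^nw_i\big(\log(\delta/\rho_i)\big)_+\le\sum_{i=1}^nw_i\Big\}
\]
has probability at least $1-\delta$. On $\cE$ we have $\sum_iw_i\log(1/\rho_i)\le\sum_iw_i\log(e/\delta)$, so \eqref{eq:T} gives
\[
T\le\tau:=n+1+\sum_{i=1}^nw_i\log\frac{e\log_2(2w_i)}{\alpha\delta}+\min\Big\{nw,\ \sum_{i\in\cH_1}w_i\log n\Big\}.
\]
Finally $w_i\lesssim\Delta_i^{-2}\le\Delta^{-2}$ and $\log(1/\alpha)\lesssim\log(1/\delta)$. The two terms of this minimum therefore give the two bounds of the theorem.
\end{proof}

\begin{remark}[Deterministic times]\label{rem:fixed}
\normalfont
For every fixed $t\ge\tau$ we also have $\E[\TPP(\cS_t)\mid\cE]\ge1-\delta$, and so $\E[\TPP(\cS_t)]\ge(1-\delta)^2$. Indeed, given $(\rho_j)_{j\ne i}$, the events $\cE$ and $\{\rho_i>\delta\}$ are both increasing in $\rho_i$. One then contains the other, so they are nonnegatively correlated. Averaging gives $\P(i\in\cI\mid\cE)\ge1-\delta$ for each $i\in\cH_1$.

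The unconditional bound improves to $1-\delta$ if each side of the interval at level $\delta$ fails with probability at most $\delta/2$, as happens when the error is split equally between the tails. In that case let $\cI$ be the set of positives whose upper confidence bound always exceeds their mean, and replace $\delta$ by $\delta/2$ in $\cE$ and $\tau$. The proof is unchanged, and $\P(i\notin\cS_t)\le\P(i\notin\cI)+\P(\cE^c)\le\delta$ for $i\in\cH_1$ and $t\ge\tau$.
\end{remark}

\section{Proof of Theorem~\ref{thm:other}}\label{app:other}
The full algorithm of \cite{JJ} chooses $I_t$ with the radius $\phi(\cdot,\delta/\xi_t)$. In the TPR modes $\xi_t=\nu_t=1$. In the FWPD modes
\[
\xi_t=\max\{2|\cS_t|,\beta\},\qquad\nu_t=\max\{|\cS_t|,1\},\qquad\beta=\frac{5\log(1/\delta)}{3(1-4\delta)}.
\]
The FWER modes start from $\cR_{n+1}=\emptyset$ and add a step after BH. They pull the arm $J_t\in\cS_t\setminus\cR_t$ with the largest upper confidence bound at level $\delta/\nu_t$. They then form $\cR_{t+1}$ by adding to $\cR_t$ each $i\in\cS_t$ whose lower confidence bound at level $\delta/\chi_t$ is at least $\mu_0$, where
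\[
\chi_t=n-\big(1-2\alpha(1+4\alpha)\big)|\cS_t|+\tfrac43(1+4\alpha)\log\big(5\log_2(n/\alpha)/\alpha\big).
\]
We need only that $\max\{1,n-|\cS_t|\}\le\chi_t\le\bar\chi$, where $\bar\chi$ is the value at $\cS_t=\emptyset$ and $\log\bar\chi\lesssim\log(n/\delta)$.

\begin{proof}
In every mode $\cS_t$ is empty or the output of some BH step, so the proof of \eqref{eq:fdr} still applies.

\textbf{Events.} For $\delta<1/5$ we have $2\alpha\le\delta/10$ and $\log\beta\lesssim\log(1/\delta)$. Also $\beta\ge10/3$, because $\log(1/\delta)\ge\log4+1-4\delta\ge2(1-4\delta)$. Markov's inequality gives the following failure probabilities, the first by way of \eqref{eq:fdr}.
\begin{center}
\begin{tabular}{lll}
\toprule
& Event & Fails with probability at most\\
\midrule
$\cE_1$ & $\sup_t\FDP(\cS_t)\le1/2$, so that $|\cS_t|\le2m$ for all $t$ & $5\delta/4$\\
$\cE_2$ & every positive has $\rho_i>\delta/m$ & $\delta$\\
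$\cE_3$ & at least $m/2$ positives have $\rho_i>\delta/\beta$ & $2\delta/\beta\le3\delta/5$\\
$\cE_4$ & at most $|\cH_0|/2$ nulls have $\rho_i\le\alpha$ & $2\alpha\le\delta/10$\\
$\cE_5$ & every null has $\rho_i>2\delta/|\cH_0|$ & $2\delta$\\
\bottomrule
\end{tabular}
\end{center}
We use $\cE$ in every mode, $\cE_1,\cE_2,\cE_3$ in the FWPD modes, and $\cE_4,\cE_5$ in the FWER modes. The total failure probabilities in (i), (ii) and (iii) are at most $3.85\delta$, $5.95\delta$ and $3.1\delta$.

\textbf{Family-wise error.} Nulls in $\cS_t$ have $\rho_i\le\alpha$, so $\cE_4$ gives $\chi_t\ge n-|\cS_t|\ge|\cH_0|/2$. A null entering $\cR_{t+1}$ would have $\rho_i\le\delta/\chi_t\le2\delta/|\cH_0|$, which $\cE_5$ excludes.

\textbf{Optimism.} Put $(G,\kappa)=(\cI,1)$ in the TPR mode and $(G,\kappa)=(\cH_1,\max\{4m,\beta\})$ in the FWPD modes. Then $\xi_t,\nu_t\le\kappa$, by $\cE_1$ in the latter case. Moreover:
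\begin{enumerate}
\item[(a)] if $G\not\subseteq\cS_t$, some $j\in G\setminus\cS_t$ has $\rho_j>\delta/\xi_t$;
\item[(b)] if $G\subseteq\cS_t$, every $j\in G$ has $\rho_j>\delta/\nu_t$.
\end{enumerate}
In the TPR mode both hold by the definition of $\cI$. In the FWPD modes, (a) follows from $\cE_3$ if $|\cS_t|<m/2$, and otherwise from $\cE_2$ because then $\xi_t\ge m$. Statement (b) follows from $\cE_2$ because there $\nu_t\ge m$.

\textbf{Counting rounds.} Let $T$ be the first time that the reported set contains $G$. This set is $\cS_t$ in (i) and $\cR_t$ in (ii) and (iii), and in each case it never shrinks. Charge a round $t<T$ to $I_t$ if $G\not\subseteq\cS_t$, and to $J_t$ otherwise. By (a) and (b), the charged arm was chosen with an upper confidence bound above $\mu_0+\Delta$, at a level of at least $\alpha/\kappa$. Lemma~\ref{lem:budget} shows that a null $i$ is charged at most $b_i+w_i\log\kappa$ times.

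Lemma~\ref{lem:count} bounds the charges to positives through $I_t$, once $b_i$ is replaced by $b_i+1$. The extra sample is needed because the BH step producing $\cS_t$ does not see the pull $J_{t-1}$; the proof is otherwise the same. A positive $i$ pulled as $J_t$ with at least $b_i+w_i\log\bar\chi$ samples enters $\cR_{t+1}$, by Lemma~\ref{lem:budget}. So it is charged through $J_t$ at most $b_i+w_i\log\bar\chi+1$ times. Altogether,
\[
T\le3n+1+2\sum_{i=1}^nb_i+nw+(n-m)w\log\kappa+mw\log\bar\chi,
\]
and the last term is absent in (i). On $\cE$ we have $\sum_ib_i\lesssim n\Delta^{-2}\log\Lambda$, which gives the three bounds. Each round takes at most two samples, so they also bound the number of samples.

In (iii) the last display uses none of the events. Hence $T$ is almost surely finite, and $\E[\inf_{t\ge T}\TPP(\cR_t)]\ge\E|\cI|/m\ge1-\delta$.
\end{proof}

\end{document}
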